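# WB-graphs: a short proof of the sup-norm rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the sup-norm error bound for the WB-graph estimator of Pircalabelu (2022). The incoherence condition is applied to the sum of the two covariance matrices, and one Cauchy–Schwarz inequality links this sum to the estimating equation. The argument is self-contained and uses only $p\times p$ matrices. It gives an explicit constant that does not involve the sparsity, and it removes the factor $\sqrt L$ due to the number of groups. Two provisos missing from the original statement are made explicit, and examples show that neither can be dropped.

**Keywords:** Differential networks, Sup-norm rate, Mutual incoherence

## 1 Introduction

In a Gaussian graphical model the edges are the non-zero off-diagonal entries of the inverse covariance matrix. Two populations with covariance matrices $A$ and $B$ can therefore be compared through the differential network $B^{-1}-A^{-1}$. Zhao et al. (2014) estimated this matrix directly, using constrained $\ell_1$ minimization in the manner of Cai et al. (2011). Related procedures are studied in Yuan et al. (2017), Ghoshal and Honorio (2019) and Cai and Zhang (2019).

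Pircalabelu (2022) extended the approach to $L$ groups that fall into two blocks of similar groups, and called the result a WB-graph. The main theorem of that paper, its Proposition 1, bounds the largest entrywise error by a multiple of $(L\log p/n_\dagger)^{1/2}$, where $p$ is the number of nodes and $n_\dagger$ is the smallest sample size. The proof vectorizes the problem with a Kronecker product and a duplication matrix. It then takes the decisive inequality for the resulting matrix, of order $p(p+1)/2$, from Zhao et al. (2014).

In this note we replace that analysis by the identity

$$(A+B)D(A+B)=2(ADB+BDA)+(A-B)D(A-B), \tag{1}$$

applied to the estimation error $D$. Incoherence bounds $D$ by the left side. The constraint defining the estimator bounds the first term on the right. The Cauchy–Schwarz inequality bounds the second term by the first.

## 2 Estimation procedure

For a $p\times p$ matrix $X$, with $p\ge2$, write

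$$\|X\|_\infty=\max_{a,b}|X_{ab}|,\qquad \|X\|_1=\sum_{a,b}|X_{ab}|,\qquad \operatorname{sym}(X)=\tfrac12(X+X^{\mathsf T}).$$

Group $r\in\{1,\dots,L\}$ supplies $n_r$ observations $Y_i^{(r)}\sim N(0,\Sigma^{(r)})$, with $\Sigma^{(r)}$ positive definite. All observations are independent, and $S^{(r)}=n_r^{-1}\sum_i Y_i^{(r)}[Y_i^{(r)}]^{\mathsf T}$. The first block consists of groups $1,\dots,K$ and has $N_1$ observations in total. The second block consists of the other groups and has $N_2$ observations. Put $N=\min(N_1,N_2)$, so that $N\ge n_\dagger=\min_r n_r$, and let

$$\hat A=\frac1{N_1}\sum_{k\le K}n_kS^{(k)},\quad \hat B=\frac1{N_2}\sum_{l>K}n_lS^{(l)},\quad A=\frac1K\sum_{k\le K}\Sigma^{(k)},\quad B=\frac1{L-K}\sum_{l>K}\Sigma^{(l)}.$$

The target is the solution of the population equation in Section 3 of Pircalabelu (2022), which is also the target in the proof given there. It equals $\Delta_0=B^{-1}-A^{-1}$ and satisfies

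$$A\Delta_0B=B\Delta_0A=A-B. \tag{2}$$

Let $\hat F(X)=\operatorname{sym}(\hat AX\hat B)-\hat A+\hat B$. The estimator $\hat\Delta$ is any solution of

$$\min_{X=X^{\mathsf T}}\ \sum_{a\le b}|X_{ab}|\quad\text{s.t.}\quad |\hat F(X)_{aa}|\le\lambda_n\ \text{ for all }a,\qquad 2|\hat F(X)_{ab}|\le\lambda_n\ \text{ for all }a<b. \tag{3}$$

This is problem (9) of Pircalabelu (2022) written entry by entry. Indeed, $(\hat B\otimes\hat A)\operatorname{vec}(X)=\operatorname{vec}(\hat AX\hat B)$, and the transpose of the duplication matrix $\mathcal S$ keeps each diagonal entry and adds each pair of mirrored off-diagonal entries.

Several ingredients below are known. The symmetrized equation appears in Yuan et al. (2017) and Cai and Zhang (2019). The concentration bound is the standard one, used in Cai et al. (2011). The feasibility argument follows Zhao et al. (2014), and the cone inequality is that of the Dantzig selector (Candès and Tao, 2007). Deriving a sup-norm bound from a single row of an incoherent system is the method of Lounici (2008), which we use in the direct form of Gautier and Tsybakov (2012). To our knowledge, the passage to $A+B$ and Lemma 2 are new.

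## 3 Properties

Let $\sigma_A,\sigma_B$ be the largest diagonal entries of $A,B$, and let $\mu_A,\mu_B$ be the largest absolute values of their off-diagonal entries. The constant called $\sigma^{\mathcal S}_{\min}$ in Pircalabelu (2022) is

$$\sigma=\min_{a,b}\big(A_{aa}B_{aa},\ A_{aa}B_{bb}+2A_{ab}B_{ab}+A_{bb}B_{aa}\big).$$

We use three conditions.

**C1** There is a constant $v>0$ such that $\mathrm E\exp(Y_a^2/v)\le2$ for every coordinate $Y_a$ of every observation.

**C2** The matrix $\Delta_0$ has at most $s$ non-zero entries, where $s\ge1$, and $\|\Delta_0\|_1\le R$.

**C3** $\mu:=4\max(\mu_A\sigma_A,\ \mu_B\sigma_B)<\sigma/(2s)$.

Each follows from the condition with the same label in Pircalabelu (2022). For C2 and C3 this is immediate. The original tail bound $\mathrm E\exp(\eta Y_a)\le M$ gives $\operatorname{Var}(Y_a)\le2\eta^{-2}\log M$ for Gaussian data, so C1 holds with $v=8\eta^{-2}\log M$. If that bound is read with $Y_a^2$ in the exponent, as in Cai et al. (2011), Jensen's inequality gives C1 with $v=\eta^{-1}\max(1,\log_2M)$. The original condition C4 is not needed, and no further use is made of normality.

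The matrices $\hat A,\hat B$ weight the groups by sample size, whereas $A,B$ weight them equally. We record the mismatch as

$$\omega=\max\big(\|\mathrm E\hat A-A\|_\infty,\ \|\mathrm E\hat B-B\|_\infty\big).$$

It is zero if, within each block, the groups have equal sample sizes or equal covariance matrices.

**Proposition 1.** *Assume C1–C3, fix $\tau>0$, and set*

$$\delta_n=\omega+2v\left(\frac{(\tau+2)\log p}{N}\right)^{1/2}.$$

*If $\delta_n\le v$ and $\lambda_n\ge4(1+3vR)\delta_n$, then with probability greater than $1-4p^{-\tau}$ problem (3) has a solution, and every solution satisfies*

$$\|\hat\Delta-\Delta_0\|_\infty\le\frac{3+v^2R^2}{\sigma}\,\lambda_n. \tag{4}$$

*The same holds, with $\omega=0$, if $A$ and $B$ are replaced by $\mathrm E\hat A$ and $\mathrm E\hat B$ in the target and in the conditions.*

To recover the original theorem, put $r_n=(L\log p/n_\dagger)^{1/2}$ and suppose that $r_n\to0$ and $\omega\le cr_n$ for a constant $c\ge0$. Then $\delta_n\le(c+2v\sqrt{\tau+2})\,r_n$, which is eventually at most $v$. For $\lambda_n=Cr_n$ with any $C\ge4(1+3vR)(c+2v\sqrt{\tau+2})$, we obtain with probability greater than $1-4p^{-\tau}$

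$$\|\hat\Delta-\Delta_0\|_\infty\le\kappa\left(\frac{L\log p}{n_\dagger}\right)^{1/2},\qquad \kappa=\frac{C(3+v^2R^2)}{\sigma}. \tag{5}$$

The provisos $\lambda_n=O(r_n)$ and $\omega=O(r_n)$ are absent from the printed statement, but its proof relies on both. The first is used in the last display of that proof, and the second is implicit in its Lemma 1 and Corollary 1. Appendix II shows that the statement is false if either is omitted.

The constant $\kappa$ involves neither $s$ nor $\mu$. When $\omega=0$, taking $\lambda_n=4(1+3vR)\delta_n$ improves the rate to $(\log p/N)^{1/2}$, with no factor $\sqrt L$. The proof is given in Appendix I.

Sign consistency follows by the usual thresholding. Let $\hat\Delta^{\tau_n}_{ab}=\hat\Delta_{ab}\,\mathrm I(|\hat\Delta_{ab}|>\tau_n)$.

**Proposition 2.** *In the setting of Proposition 1, suppose that $\tau_n$ is at least the right side of (4) and that every non-zero entry of $\Delta_0$ exceeds $2\tau_n$ in absolute value. Then, with probability greater than $1-4p^{-\tau}$, the matrices $\hat\Delta^{\tau_n}$ and $\Delta_0$ have the same sign pattern.*

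## 4 Discussion

The proof needs no rank computation, coherence bound or restricted eigenvalue bound for the matrix $\mathcal S^{\mathsf T}(B\otimes A)\mathcal S$. The inequality that the original proof imports is replaced by two displays, (7) and (11).

The use of $A+B$ also closes a gap. Condition C3 pairs $\mu_A$ with $\sigma_A$. The condition of Zhao et al. (2014) pairs $\mu_A$ with $\sigma_B$ and $\mu_B$ with $\sigma_A$; see also Yuan et al. (2017, Section 3.1). It is the crossed products that bound the off-diagonal entries of $B\otimes A$, and Example 3 shows that C3 does not imply the crossed condition. Our proof uses C3 only to obtain $\sigma>0$ and the incoherence (10) of $A+B$. The crossed condition gives $\mu_A\le A_{aa}/(8s)$ and $\mu_B\le B_{aa}/(8s)$ for all $a$, hence also (10). The same proof therefore covers both conditions.

## Appendix I

By C1 and Jensen's inequality, all variances are at most $v$. Thus $A$ and $B$ are positive definite with $\|A\|_\infty,\|B\|_\infty\le v$. The same is true of $\mathrm E\hat A$ and $\mathrm E\hat B$. The weights defining $A$ and $B$ play no other role below, so both versions of Proposition 1 are proved together.

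**Lemma 1.** *Assume C1 and $t:=((\tau+2)\log p/N)^{1/2}\le1$. With probability greater than $1-4p^{-\tau}$, both $\|\hat A-\mathrm E\hat A\|_\infty$ and $\|\hat B-\mathrm E\hat B\|_\infty$ are at most $2vt$.*

*Proof.* For one observation let $\xi=\pm Y_aY_b/v$. Since $|\xi|\le(Y_a^2+Y_b^2)/(2v)$, convexity gives $\mathrm Ee^{|\xi|}\le2$. The exponential series gives $e^{t\xi}\le1+t\xi+t^2(e^{|\xi|}-1)$, so

$$\mathrm Ee^{t\xi}\le1+t\,\mathrm E\xi+t^2\le e^{t\,\mathrm E\xi+t^2}.$$

By Markov's inequality, an average of $n\ge N$ independent variables of this kind exceeds its mean by more than $2t$ with probability at most $e^{-2nt^2+nt^2}\le p^{-\tau-2}$. There are two matrices, two signs and $p(p+1)/2<p^2$ distinct entries, so a union bound finishes the proof. □

**Lemma 2.** *Suppose $\|\Delta_0\|_1\le R$. For every symmetric matrix $D$,*

$$\|(A+B)D(A+B)\|_\infty\le(4+v^2R^2)\,\|\operatorname{sym}(ADB)\|_\infty. \tag{6}$$

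*Proof.* Put $H=\operatorname{sym}(ADB)$ and $W=(A-B)D(A-B)$. By (1), the matrix on the left is $4H+W$. By (2), $B^{-1}WA^{-1}=\Delta_0ADB\Delta_0$. With $e_a$ the standard basis vectors,

$$W_{ab}=(B^{1/2}e_a)^{\mathsf T}\,(B^{-1/2}WA^{-1/2})\,(A^{1/2}e_b),$$

and the two outer vectors have squared length at most $v$. The Cauchy–Schwarz inequality therefore gives

$$\|W\|_\infty^2\le v^2\operatorname{tr}(WB^{-1}WA^{-1})=v^2\operatorname{tr}(W\Delta_0H\Delta_0)\le v^2R^2\,\|W\|_\infty\|H\|_\infty. \tag{7}$$

In the equality, $ADB$ may be replaced by $H$ because $\Delta_0W\Delta_0$ is symmetric. The last inequality follows by writing the trace as a sum over entries. Hence $\|W\|_\infty\le v^2R^2\|H\|_\infty$, which proves (6). □

*Proof of Proposition 1.* Since $\delta_n\le v$, Lemma 1 applies. We work on its event, where $\|\hat A-A\|_\infty\le\delta_n$, $\|\hat B-B\|_\infty\le\delta_n$ and $\|\hat B\|_\infty\le2v$.

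*The constraint.* By (2),

$$\hat F(X)-\operatorname{sym}\big(A(X-\Delta_0)B\big)=\operatorname{sym}\big((\hat A-A)X\hat B+AX(\hat B-B)\big)-(\hat A-A)+(\hat B-B).$$

Since $\|UXV\|_\infty\le\|U\|_\infty\|X\|_1\|V\|_\infty$, the right side has sup-norm at most $(6vR+2)\delta_n\le\lambda_n/2$ whenever $\|X\|_1\le2R$. Taking $X=\Delta_0$ shows that $\Delta_0$ is feasible, so (3) has a solution. Any solution $\hat\Delta$ has objective value at most $R$, and so $\|\hat\Delta\|_1\le2R$. Taking $X=\hat\Delta$ and writing $D=\hat\Delta-\Delta_0$, we get

$$\|\operatorname{sym}(ADB)\|_\infty\le\tfrac32\lambda_n. \tag{8}$$

*The objective.* Split the pairs $a\le b$ into the support $J$ of $\Delta_0$ and its complement $J^c$. By minimality,

$$\sum_{J^c}|D_{ab}|=\sum_{J^c}|\hat\Delta_{ab}|\le\sum_J\big(|\Delta_{0,ab}|-|\hat\Delta_{ab}|\big)\le\sum_J|D_{ab}|\le s\|D\|_\infty.$$

Adding the sums over $J$ and $J^c$, and counting both triangles,

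$$\|D\|_1\le4s\|D\|_\infty. \tag{9}$$

*The largest entry.* Let $T=A+B$. For every $a$, C3 gives $8s\mu_A\sigma_A<\sigma\le\sigma_AB_{aa}$, so $\mu_A<B_{aa}/(8s)$. Likewise $\mu_B<A_{aa}/(8s)$. Adding these,

$$|T_{ac}|\le\frac{T_{aa}}{8s}\qquad\text{for all }c\ne a. \tag{10}$$

Also $T_{aa}^2\ge4A_{aa}B_{aa}\ge4\sigma>0$. Choose $(a,b)$ with $|D_{ab}|=\|D\|_\infty$. In $(TDT)_{ab}=\sum_{c,d}T_{ac}D_{cd}T_{db}$, the term $(c,d)=(a,b)$ has coefficient $T_{aa}T_{bb}$. By (10), every other coefficient is at most $T_{aa}T_{bb}/(8s)$ in absolute value. With (9), this gives

$$|(TDT)_{ab}|\ge T_{aa}T_{bb}\left(\|D\|_\infty-\frac{\|D\|_1}{8s}\right)\ge2\sigma\|D\|_\infty. \tag{11}$$

Combining (11), (6) and (8) yields $2\sigma\|D\|_\infty\le\frac32(4+v^2R^2)\lambda_n$, which implies (4). □

*Proof of Proposition 2.* On the event (4), every entry of $\hat\Delta$ is within $\tau_n$ of the corresponding entry of $\Delta_0$. Where $\Delta_0$ vanishes, the entry is set to zero. Elsewhere it has the correct sign and exceeds $\tau_n$ in absolute value, so it is kept. □

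## Appendix II

These examples concern the statement of the theorem and are not used in its proof. In the first two, $p=n\to\infty$, $L=3$, $K=2$, and

$$\Sigma^{(1)}=\Sigma^{(3)}=I,\qquad \Sigma^{(2)}=I+6e_1e_1^{\mathsf T}.$$

Then $A=I+3e_1e_1^{\mathsf T}$, $B=I$ and $\Delta_0=\frac34e_1e_1^{\mathsf T}$. With the sample sizes below, all the original conditions hold for large $n$, with $s=1$, $\mu=0$ and $\sigma=1$.

**Example 1** (a lower bound on $\lambda_n$ is not enough). Take $n_1=n_2=n_3=n$ and $\lambda_n=7$. By Lemma 1, $\|\hat A-\hat B\|_\infty\to3$ in probability. With probability tending to one, the zero matrix is therefore feasible, so $\hat\Delta=0$ and the error is $3/4$.

**Example 2** ($\omega$ cannot be ignored). Take $n_1=2n$, $n_2=n_3=n$ and $\lambda_n=Cr_n$ with $C$ large. Now $\mathrm E\hat A=I+2e_1e_1^{\mathsf T}$ and $\mathrm E\hat B=I$. The last assertion of Proposition 1 gives $\|\hat\Delta-\frac23e_1e_1^{\mathsf T}\|_\infty\to0$ in probability. Hence $\|\hat\Delta-\Delta_0\|_\infty\to1/12$ in probability.

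**Example 3** (C3 does not imply the crossed condition). Let $p\ge5$ and $\gamma=1/32$, and take the block diagonal matrices

$$A=\operatorname{diag}\left(\gamma^2\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\ \gamma I_{p-2}\right),\qquad B=\operatorname{diag}(I_2,\ \gamma I_{p-2}).$$

Here $s=4$, $\sigma=\gamma^2$ and $\mu=2\gamma^3=\sigma/16$, so C3 holds. However, $4\mu_A\sigma_B=2\sigma$. Moreover, $(ADB)_{11}=\sigma(D_{11}+\frac12D_{12})$ for symmetric $D$. Thus $\mathcal S^{\mathsf T}(B\otimes A)\mathcal S$ has an off-diagonal entry $\sigma/2$, which exceeds both $\mu$ and $\sigma/(2s)$.
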